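\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\title[Simplex symmetry in two-layer classifiers]{Simplex symmetry and optimal generalization in two-layer neural network classifiers with noisy labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\Risk}{\widehat{\mathcal R}_n}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

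\begin{document}

\begin{abstract}
Neural collapse is commonly explained by unlimited expressivity, and low-dimensional examples suggest that it is absent in shallow networks. We prove that it occurs in the final layer of the maximum margin two-layer ReLU classifier for $n$ Gaussian samples in $\R^d$ with noisy labels, provided that $d\ll n\ll d^2/\log^2d$. All but $o(n)$ samples are mapped exactly to the vertices of a regular simplex. This holds for two classes, for random labels with any number of classes of any proportions, and in general under an explicit sign condition on the noise. We find the optimal norm with its sharp constant.

For two classes we also determine the output on test data. It converges to the conditional mean of the label, which may be an arbitrary function of finitely many unknown directions. The collapsed classifier thus fits every corrupted label and still attains the Bayes error.
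\end{abstract}

\maketitle

\section{Introduction}

Papyan, Han and Donoho \cite{PHD} found that a deep classifier which is trained long past zero error sends all training samples of a class to one point, and that these points form a regular simplex. E and Wojtowytsch \cite{EW} derived this `neural collapse' in a toy model whose hypothesis class is a ball in $L^\infty$, so that the outputs can be prescribed sample by sample. They also gave one-dimensional examples in which two-layer networks fail to collapse even in the final layer. The contrast led them to ask
\begin{itemize}
\item whether collapse is only a symptom of a hypothesis class too large for generalization,
\item whether it occurs for random data or random labels,
\item whether it extends to test data, and
\item whether it persists for ReLU activation and for classes of very different size.
\end{itemize}

We answer these questions for the final layer in the model of their first counterexample, the maximum margin classifier in Barron space. The data are $n$ standard Gaussian points in $\R^d$ with
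\[
d\ll n\ll d^2/\log^2 d .
\]
The law of the label depends on finitely many directions of the input, and every label has positive probability at almost every input. Our findings are as follows.

\begin{enumerate}
\item \emph{The price of memorization has a sharp constant.} Every bounded vector $u\in\R^n$ of outputs is realized by a network of norm at most $|u|/(\kappa\sqrt d)+o(\sqrt{n/d})$, where
\begin{equation}\label{eq kappa}
\kappa=\frac1{\sqrt{2\pi}}\int_0^1(1-s^2)^{-1/4}\,\d s\approx 0.478 .
\end{equation}
No network fits noise more cheaply (Theorems \ref{thm interpolation} and \ref{thm correlation}).

\item \emph{The training data collapse.} Under a sign condition on the noise, every maximum margin classifier maps all but $o(n)$ samples exactly to the simplex vertex of their label (Theorem \ref{thm collapse}). The condition is automatic for two classes, and for random labels with arbitrary class proportions.

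\item \emph{The toy model is asymptotically exact.} For uniformly random labels, cross-entropy minimizers in a Barron ball of radius comparable to $\sqrt{n/d}$ behave on the sample like the minimizer of \cite{EW} in an $L^\infty$-ball of explicit radius (Theorem \ref{thm risk}).

\item \emph{Collapse is compatible with optimal generalization.} For two classes, the output of every maximum margin classifier at a fresh point converges to the conditional mean of the label (Theorem \ref{thm test}). If labels are flipped at a constant rate, the test data collapse as well, onto a smaller simplex.

\item \emph{The penultimate layer need not take part.} For random labels the class means of the hidden layer are asymptotically indistinguishable (Proposition \ref{prop penultimate}). A collapsed output therefore requires no collapse in the layer before it.
\end{enumerate}

Much of the theory of collapse treats the features as free variables, from \cite{EW,LS,MPP} to the recent work \cite{GKT}. Results for actual networks rely on several linear layers at the end \cite{JSWM}, on diverging depth \cite{SLM}, or on orthogonally separable data \cite{MZV}. Conditions under which shallow networks can represent collapsed features are given in \cite{HL}. Collapse on random labels was seen experimentally in \cite{Zhu}, and its relevance to test data was questioned in \cite{HBN}.

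For a maximum margin classifier, collapse of the output means that all margin constraints are active. Linear classifiers on Gaussian data have this property when $d\gtrsim n\log n$ \cite{HMX,ASH}, and sufficient conditions for fixed kernels appear in \cite{KMDM}. Harmless fitting of label noise by margin maximizing two-layer networks has been proved when the dimension is at least comparable to the sample size \cite{FVBS,KYS,Kar}. To our knowledge, neither property was known for these networks when $n\gg d$. For memorization, the order $\sqrt{n/d}$ of the norm was found up to logarithmic factors in \cite{BELM}, in a different scaling of the data.

The constant $\kappa$ is the ground state energy of a spherical spin glass, and we use the formula of \cite{CS,JT} for such energies. Our interpolating networks are built from a randomized form of Subag's Hessian ascent \cite{Subag}, in which every step solves an approximate ellipsoid fitting problem, cf.\ \cite{BM}. Related controlled walks are used for a fixed number of neurons in \cite{AS,MZ}. A connection between overfitting in two-layer networks and spherical spin glasses is developed with methods of statistical physics in \cite{MU}.

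Our results concern minimizers and give no new convergence theorem for a training algorithm. We do not treat noiseless labels, non-Gaussian inputs, sample sizes $n\gtrsim d^2/\log^2d$, or test data for more than two classes.

Section \ref{section preliminaries} introduces the model, and Section \ref{section ball} describes the Barron ball on a random sample. Training and test data are the subject of Sections \ref{section train} and \ref{section test}. Section \ref{section caveats} shows two ways in which collapse fails. The proofs are collected in the appendix.

\subsection{Notation}

We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the $\ell^2$-, $\ell^1$- and $\ell^\infty$-norms, and $\|\cdot\|_2$ for the $L^2$-norm under the data distribution. The letter $g$ denotes a standard Gaussian variable or vector which is independent of everything else. `With high probability' means with probability tending to one. Constants $C,c>0$ may depend on all fixed parameters, but not on $n$ or $d$.

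\section{Preliminaries}\label{section preliminaries}

\subsection{Set-up}

Fix $k\geq2$ and $r\geq0$. Throughout, $d\to\infty$ and $n=n(d)$ satisfies
\begin{equation}\label{eq regime}
R:=\sqrt{n/d}\to\infty,\qquad \frac{n\log^2d}{d^2}\to0 .
\end{equation}
The classification problem has three components.

\begin{enumerate}
\item The \emph{input} $x=(t,x')\in\R^r\times\R^{d-r}$ is standard Gaussian.
\item The \emph{label} $\xi\in\{e_1,\dots,e_k\}$ satisfies $\P(\xi=e_c\,|\,x)=p_c(t)$. The measurable functions $p_c$ do not depend on $d$ and are positive almost everywhere. The case $r=0$ is that of \emph{random labels}.
\item The \emph{hypothesis class} is Barron space. With $\sigma(z)=\max\{z,0\}$, it consists of the functions
\[
h(x)=\int a\,\sigma(w\cdot x+b)\,\d\pi(a,w,b)\quad\text{for which}\quad \|h\|_\B=\inf_\pi\int|a|\,\nu(w,b)\,\d\pi<\infty .
\]
Here $\nu(w,b)$ is either $|w|+|b|$, as in \cite{EW}, or $(|w|^2+b^2)^{1/2}$, which corresponds to weight decay.
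\end{enumerate}
The norm is invariant under rotations, so the classifier has no knowledge of the $r$ relevant directions. The training samples $(x_i,\xi_i)$, $i\leq n$, are independent copies of $(x,\xi)$.

Since the direction $(1,\dots,1)$ is irrelevant for classification, classifiers take values in $V=\{z\in\R^k:\sum_cz\cdot e_c=0\}$. The points $z_c=e_c-\frac1k(1,\dots,1)$ are the vertices of a regular simplex in $V$, and $\bar\xi=\xi-\frac1k(1,\dots,1)$ is the vertex of the label $\xi$. The empirical cross-entropy risk is
\[
\Risk(h)=\frac1n\sum_{i=1}^n\ell\big(h(x_i),\xi_i\big),\qquad \ell(z,\xi)=\log\Big(\sum_{c=1}^k \exp(z\cdot e_c)\Big)-z\cdot\xi .
\]
A \emph{maximum margin classifier} is a minimizer in
\begin{equation}\label{eq max margin}
Q_n=\min\big\{\|h\|_\B: h(x_i)\cdot(\xi_i-e_c)\geq1\text{ for all $i\le n$ and }e_c\neq\xi_i\big\}.
\end{equation}
By compactness and Carath\'eodory's theorem, the minimum is almost surely attained by a network with at most $nk+1$ neurons. It need not be unique, and our statements apply to every measurable choice.

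\begin{remark}
For $k=2$, gradient flow for infinitely wide two-layer networks leads to a maximum margin classifier after normalization, subject to the convergence and regularity assumptions of \cite{CB}; see also \cite[Section 5.1]{EW}. Whenever that result applies, ours describe the limit of training.
\end{remark}

\subsection{The noise covariance}

The matrix $\Gamma=\E\big[(\xi-p(t))(\xi-p(t))^T\big]$ is positive definite on $V$. We call
\[
\beta=\Gamma^{-1/2}\big(\xi-p(t)\big)\in V
\]
the whitened noise, where the inverse is taken on $V$. It is bounded, its covariance is the identity on $V$, and
\begin{equation}\label{eq beta}
\E[\beta\,|\,x]=0,\qquad \E[\beta\cdot\bar\xi]=\tr\Gamma^{1/2}.
\end{equation}
The \emph{sign condition} requires that almost surely
\begin{equation}\label{eq sign}
\beta\cdot e_c<0\quad\text{for all }e_c\neq\xi .
\end{equation}

\begin{lemma}\label{lemma sign}
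The sign condition holds if $r=0$, or if $\Gamma$ is a multiple of the identity on $V$. The second case includes $k=2$, and also $k$ equally likely classes whose labels are replaced by uniformly random ones at a fixed positive rate.
\end{lemma}

\section{The Barron ball on a random sample}\label{section ball}

\subsection{Interpolation}

The first result is uniform over the targets, which may therefore depend on the data in any way.

\begin{theorem}\label{thm interpolation}
Let $L,\eps>0$. With high probability, for every $u\in[-L,L]^n$ there is a scalar Barron function $f$ such that
\[
f(x_i)=u_i\quad\text{for all }i\leq n,\qquad \|f\|_\B\leq\frac{|u|}{\kappa\sqrt d}+\eps R .
\]
\end{theorem}

The idea is to take $f(x)=\E\,\sigma(w_1\cdot x)$ for a martingale $(w_q)_{0\le q\leq1}$ whose covariance rate $\Sigma_q$ has trace one. Then $\|f\|_\B\leq 1$. If $\phi_s$ denotes the density of $N(0,s)$, It\^o's formula gives
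\[
f(x_i)=\E\,\sigma(g)+\frac12\int_0^1\E\Big[\phi_{1-q}(w_q\cdot x_i)\,\big(x_i^T\Sigma_qx_i-1\big)\Big]\d q .
\]
Since $n\ll d^2$, the $n$ numbers $x_i^T\Sigma_qx_i-1$ can be steered almost freely within a Euclidean ball of radius $2\sqrt d$, the edge of the semicircle law. Choosing them proportional to $u_i\,\phi_{1-q}(w_q\cdot x_i)$ produces the integral \eqref{eq kappa}. The proof works in discrete time.

\subsection{Correlation with noise}

The converse concerns general noise vectors.

\begin{theorem}\label{thm correlation}
Let $(x_i,\eta_i)$ be independent copies of $(x,\eta)$, where $\eta$ takes values in a fixed Euclidean space and
\[
|\eta|\leq B,\qquad\E[\eta\,|\,x]=0,\qquad\E[\eta\eta^T\,|\,x]=\Lambda(t),\qquad\E\Lambda(t)\preceq I .
\]
The law of $(x,\eta)$ may depend on $d$, but $B$ and $\Lambda$ are fixed. For every $\eps>0$ there are random variables $Z,Z'\geq0$ with $\E(Z-\kappa-\eps)_+\to0$ and $\E Z'\leq C_\eps$ such that
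\[
\frac1{\sqrt{nd}}\sum_{i=1}^n\eta_i\cdot h(x_i)\leq Z\,\|h\|_\B+Z'\,\|h\|_2\qquad\text{for all Barron functions }h .
\]
\end{theorem}

The second term accounts for the linear part of the neurons. It is negligible for classifiers with bounded risk, so the two theorems match in the following form.

\begin{corollary}\label{cor two sides}
Let $L,\eps>0$. With high probability, the following statements hold.
\begin{enumerate}
\item For all $v_1,\dots,v_n\in V$ with $|v_i|\leq L$ there is a classifier with $h(x_i)=\bar\xi_i+v_i$ for all $i$ and
\[
\frac\kappa R\|h\|_\B\leq\tr\Gamma^{1/2}+\frac1n\sum_{i=1}^n\beta_i\cdot v_i+\frac1{2n}\sum_{i=1}^nv_i\cdot\Gamma^{-1/2}v_i+\eps .
\]
\item Every classifier with $\|h\|_\B\leq LR$ and $\Risk(h)\leq\log k$ satisfies
\[
\|h\|_2\leq\eps R,\qquad\frac1n\sum_{i=1}^n\beta_i\cdot h(x_i)\leq\frac\kappa R\|h\|_\B+\eps .
\]
\end{enumerate}
\end{corollary}

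\section{Final layer geometry: training data}\label{section train}

\subsection{Collapse to the vertices}

Let $I_n$ be the set of indices $i\leq n$ such that $h(x_i)=\bar\xi_i$ for \emph{every} maximum margin classifier $h$.

\begin{theorem}\label{thm collapse}
Assume \eqref{eq regime} and the sign condition \eqref{eq sign}. Then, in probability,
\[
\frac{|I_n|}n\to1\qquad\text{and}\qquad\sqrt{\frac dn}\;Q_n\to\frac{\tr\Gamma^{1/2}}\kappa .
\]
\end{theorem}

The sign condition says that the whitened noise is an admissible family of Lagrange multipliers for \eqref{eq max margin}. Corollary \ref{cor two sides} shows that it is asymptotically optimal. As none of these multipliers vanishes, releasing a positive fraction of the constraints would lower the norm, so almost all constraints are active.

\begin{remark}
The outputs on $I_n$ are exactly equal to the vertices. For random labels, the class proportions affect $Q_n$ but not the shape of the simplex.
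\end{remark}

\subsection{Simplex configuration at finite norm}

Among all functions with $|h(x)|\leq\varrho$, the risk is minimized by $h(x_i)=\varrho\,\bar\xi_i/|\bar\xi_i|$; see \cite[Section 3]{EW}. Two-layer networks reproduce this configuration without any constraint on the size of their output.

\begin{theorem}\label{thm risk}
Let $p_c\equiv1/k$ and $\varrho>0$. If $h$ minimizes $\Risk$ subject to $\|h\|_\B\leq\varrho\sqrt{k-1}\,R/\kappa$, then
\[
\frac1n\sum_{i=1}^n\Big|h(x_i)-\varrho\,\frac{\bar\xi_i}{|\bar\xi_i|}\Big|\to0\qquad\text{in probability.}
\]
\end{theorem}

\section{Final layer geometry: test data}\label{section test}

Let $k=2$. We use labels $y=\xi\cdot(e_1-e_2)\in\{-1,1\}$ and write classifiers as $h=f z_1$. A maximum margin classifier then corresponds to a scalar function $f_n$ of least Barron norm with $y_if_n(x_i)\geq1$ for all $i$. Set
\[
f_*(x)=\E[y\,|\,x]=p_1(t)-p_2(t).
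\]
We write $\P_x$ and $\E_x$ for averages over a fresh sample with the training data held fixed.

\begin{theorem}\label{thm test}
Assume \eqref{eq regime} and $k=2$. For every $\eps>0$,
\[
\P_x\big(|f_n(x)-f_*(x)|>\eps\big)\to0\qquad\text{in probability.}
\]
In particular, the test error of $\sign f_n$ converges in probability to the Bayes error $\E\min\{p_1,p_2\}$.
\end{theorem}

\begin{corollary}
Suppose that $y$ is obtained from a measurable clean label $y_0(t)\in\{-1,1\}$ by flipping it with probability $q\in(0,\frac12)$. Then $f_n(x_i)=y_i$ for all but $o(n)$ training samples, while $f_n(x)-(1-2q)\,y_0(t)\to0$ in probability on test data.
\end{corollary}

The usual margin bounds do not give this result, since $\|f_n\|_\B\sqrt{d/n}$ does not tend to zero. Our proof derives it from collapse. Almost all constraints are active, so by a leave-one-out argument $|f_n|\leq1$ at most test points. Such functions form a much smaller set than the Barron ball in which they lie. To make this precise, let $T(z)=\max\{-1,\min\{z,1\}\}$.

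\begin{lemma}\label{lemma entropy}
Let $L,\eps>0$. There are $\delta>0$ and deterministic finite sets $\F_n$ of functions with $\log|\F_n|=o(n)$ such that the following holds for large $d$. If $\|f\|_\B\leq LR$ and $\P_x(|f|>1)\leq\delta$, then $\E_x|Tf-Tm|\leq\eps$ for some $m\in\F_n$.
\end{lemma}

The reason is that $f$ is the sum of a function of few variables and a conditionally almost Gaussian remainder, and a Gaussian which stays in a bounded interval has small variance. Decompositions of this type are familiar for polynomial threshold functions \cite{DS}. Given the lemma, we show that a deviation from $f_*$ on test data would have to be cancelled on the training data, which costs more norm than Theorem \ref{thm collapse} allows.

\section{Caveats: anisotropic noise and the penultimate layer}\label{section caveats}

When the sign condition is strictly violated, the optimal classifier stays away from the simplex on average.

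\begin{proposition}\label{prop necessary}
Suppose that $\P(\xi\neq e_c,\ \beta\cdot e_c>0)>0$ for some $c$. Then there is $\delta>0$ such that, with high probability, every maximum margin classifier satisfies $\frac1n\sum_i|h(x_i)-\bar\xi_i|\geq\delta$.
\end{proposition}

Next, consider a maximum margin classifier of finite width, $h=\sum_ja_jf_j$ with $f_j(x)=\sigma(w_j\cdot x+b_j)$. We take an optimal representation with balanced layers, so that $|a_j|=\nu(w_j,b_j)>0$ and $\sum_j|a_j|^2=Q_n$. Let $M$ be the mean of the feature vector $f=(f_j)_j$ over the training set, and $M_c$ its mean over the samples of class $c$.

\begin{proposition}\label{prop penultimate}
For random labels,
\[
\frac{\max_c|M_c-M|^2}{\frac1n\sum_i|f(x_i)-M|^2}=O(d/n)\qquad\text{in probability.}
\]
\end{proposition}

Almost all variance of the hidden layer thus lies within the classes. The simplex appears only when many neurons, each weakly correlated with the labels, are added up.

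\begin{thebibliography}{99}

\bibitem{ASH} N.~Ardeshir, C.~Sanford, D.~Hsu. Support vector machines and linear regression coincide with very high-dimensional features. NeurIPS, 2021.

\bibitem{BM} A.~Bandeira, A.~Maillard. Exact threshold for approximate ellipsoid fitting of random points. arXiv:2310.05787.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BELM} S.~Bubeck, R.~Eldan, Y.~T.~Lee, D.~Mikulincer. Network size and weights size for memorization with two-layers neural networks. NeurIPS, 2020.

\bibitem{Ch1} S.~Chatterjee. A simple invariance theorem. arXiv:math/0508213.

\bibitem{Ch2} S.~Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. Probab. Theory Related Fields 143, 2009.

\bibitem{CS} W.-K.~Chen, A.~Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. Comm. Math. Phys. 350, 2017.

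\bibitem{CB} L.~Chizat, F.~Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.

\bibitem{DS} A.~De, R.~Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. STOC, 2014.

\bibitem{EW} W.~E, S.~Wojtowytsch. On the emergence of simplex symmetry in the final and penultimate layers of neural network classifiers. arXiv:2012.05420.

\bibitem{AS} A.~El Alaoui, M.~Sellke. Algorithmic pure states for the negative spherical perceptron. J. Stat. Phys. 189, 2022.

\bibitem{FVBS} S.~Frei, G.~Vardi, P.~Bartlett, N.~Srebro. Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. COLT, 2023.

\bibitem{GKT} C.~Garrod, J.~Keating, C.~Thrampoulidis. The implicit bias of depth: from neural collapse to softmax codes. arXiv:2605.23087.

\bibitem{HL} W.~Hong, S.~Ling. Beyond unconstrained features: neural collapse for shallow neural networks with general data. arXiv:2409.01832.

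\bibitem{Hornik} K.~Hornik. Approximation capabilities of multilayer feedforward networks. Neural Networks 4, 1991.

\bibitem{HMX} D.~Hsu, V.~Muthukumar, J.~Xu. On the proliferation of support vectors in high dimensions. AISTATS, 2021.

\bibitem{HBN} L.~Hui, M.~Belkin, P.~Nakkiran. Limitations of neural collapse for understanding generalization in deep learning. arXiv:2202.08384.

\bibitem{JSWM} A.~Jacot, P.~S\'uken\'ik, Z.~Wang, M.~Mondelli. Wide neural networks trained with weight decay provably exhibit neural collapse. arXiv:2410.04887.

\bibitem{JT} A.~Jagannath, I.~Tobasco. Low temperature asymptotics of spherical mean field spin glasses. Comm. Math. Phys. 352, 2017.

\bibitem{Kar} K.~Karhadkar, E.~George, M.~Murray, G.~Mont\'ufar, D.~Needell. Benign overfitting in leaky ReLU networks with moderate input dimension. NeurIPS, 2024.

\bibitem{KMDM} C.~Kaushik, A.~McRae, M.~Davenport, V.~Muthukumar. New equivalences between interpolation and SVMs: kernels and structured features. SIAM J. Math. Data Sci. 6, 2024.

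\bibitem{KYS} G.~Kornowski, G.~Yehudai, O.~Shamir. From tempered to benign overfitting in ReLU neural networks. NeurIPS, 2023.

\bibitem{LS} J.~Lu, S.~Steinerberger. Neural collapse with cross-entropy loss. arXiv:2012.08465.

\bibitem{MZV} H.~Min, Z.~Zhu, R.~Vidal. Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data. NeurIPS, 2025.

\bibitem{MPP} D.~Mixon, H.~Parshall, J.~Pi. Neural collapse with unconstrained features. arXiv:2011.11619.

\bibitem{MU} A.~Montanari, P.~Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269.

\bibitem{MZ} A.~Montanari, K.~Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.

\bibitem{NP} I.~Nourdin, G.~Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.

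\bibitem{PHD} V.~Papyan, X.~Y.~Han, D.~Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. Proc. Natl. Acad. Sci. USA 117, 2020.

\bibitem{RWY} G.~Raskutti, M.~Wainwright, B.~Yu. Restricted eigenvalue properties for correlated Gaussian designs. J. Mach. Learn. Res. 11, 2010.

\bibitem{Subag} E.~Subag. Following the ground states of full-RSB spherical spin glasses. Comm. Pure Appl. Math. 74, 2021.

\bibitem{SLM} P.~S\'uken\'ik, C.~Lampert, M.~Mondelli. Neural collapse is globally optimal in deep regularized ResNets and transformers. arXiv:2505.15239.

\bibitem{Zhu} Z.~Zhu, T.~Ding, J.~Zhou, X.~Li, C.~You, J.~Sulam, Q.~Qu. A geometric analysis of neural collapse with unconstrained features. NeurIPS, 2021.

\end{thebibliography}

\newpage
\appendix

\section{Proofs}

Standard concentration and comparison inequalities are used by name; see \cite{BLM}.

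\subsection{Proof from Section \ref{section preliminaries}}

\begin{proof}[Proof of Lemma \ref{lemma sign}]
If $\Gamma$ is a multiple of the identity on $V$, then for $e_c\neq\xi$ the number $\beta\cdot e_c$ is a positive multiple of $-p_c(t)$. This applies when $\dim V=1$ and when $\Gamma$ is invariant under permutations of the classes.

If $r=0$, then $\Gamma=\operatorname{diag}(p)-pp^T$ and $\Gamma e_j=p_j(e_j-p)$. Hence $\beta=\Gamma^{1/2}e_j/p_j$ when $\xi=e_j$. The matrix $N=I-\Gamma$ is symmetric and stochastic with positive entries. The series $\Gamma^{1/2}=I-\frac12N-\frac18N^2-\dots$ shows that all off-diagonal entries of $\Gamma^{1/2}$ are negative.
\end{proof}

\subsection{Proofs from Section \ref{section ball}}

Set $\tau=\sqrt{n\log n/d}$. By \eqref{eq regime},
\begin{equation}\label{eq tau}
\tau\sqrt{\log n}=o(\sqrt d).
\end{equation}
Let $\mathcal S_K$ be the set of symmetric $d\times d$ matrices with $0\preceq\Sigma\preceq\frac KdI$ and $\tr\Sigma=1$. We first fit ellipsoids with the sharp constant.

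\begin{lemma}\label{lemma ellipsoid}
For $\eps\in(0,1]$ there are $K,C>0$ and $c_0\in(0,1]$ such that with high probability the following holds. For every $D\in\R^n$ with $|D|\leq(2-\eps)\sqrt d$ and $|D|_\infty\leq c_0$, some $\Sigma\in\mathcal S_K$ satisfies
\[
\sum_{i=1}^n\big(x_i^T\Sigma x_i-1-D_i\big)^2\leq C\tau^2 .
\]
\end{lemma}

\begin{proof}
For $\alpha\in\R^n$ define
\[
M(\alpha)=\sum_i\alpha_i(x_ix_i^T-I),\qquad F(\alpha)=\max_{\Sigma\in\mathcal S_K}\tr\big(\Sigma M(\alpha)\big)=\max_{\Sigma\in\mathcal S_K}\sum_i\alpha_i(x_i^T\Sigma x_i-1).
\]
By the minimax theorem, the least Euclidean norm of the residual equals $\max_{|\alpha|\leq1}(\alpha\cdot D-F(\alpha))$. It suffices to show that $\E F(\alpha)\geq\alpha\cdot D$, and that with high probability $F(\alpha)\geq\E F(\alpha)-C\tau|\alpha|$ for all $\alpha$.

The function $\E F$ is convex. In each coordinate it is minimal at $\alpha_i=0$ by Jensen's inequality, since the summands of $M$ are independent and centered. Hence $\E F$ does not increase when coordinates are moved towards zero.

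{\bf Step 1. Flat vectors.} Consider a sequence with $|\alpha|=1$ and $\sqrt d\,|\alpha|_\infty\to0$. We claim that the spectral distribution of $M(\alpha)/\sqrt d$ converges in probability to the semicircle law on $[-2,2]$.

The matrix $x_ix_i^T-I$ has the mean and covariance of a GOE matrix $W_i$ with off-diagonal variance one. As in \cite{Ch1}, replace the summands $\Delta_i=\alpha_i(x_ix_i^T-I)/\sqrt d$ by $\alpha_iW_i/\sqrt d$ one at a time. For non-real $z$, the third derivative of $A\mapsto d^{-1}\tr(A-z)^{-1}$ in a direction $\Delta$ is at most $6\,|\mathrm{Im}\,z|^{-4}d^{-1}\tr|\Delta|^3$ in modulus. Both kinds of summands satisfy $\E\tr|\Delta_i|^3\leq C|\alpha_i|^3d^{3/2}$. The expected Stieltjes transform thus changes by at most $C\sqrt d\,|\alpha|_\infty\to0$, and Wigner's theorem gives convergence in expectation. Resampling one $x_i$ changes $M$ by a matrix of rank at most two. By the Efron--Stein inequality, the spectral distribution function has variance $O(n/d^2)\to0$ at each point. This proves the claim.

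Choose $K\geq3$ so that the semicircle law gives mass more than $2/K$ to $[2-\eps/4,2]$. With high probability, the normalized projection onto the top $\lceil d/K\rceil$ eigenvectors shows that $F(\alpha)\geq(2-\eps/4)\sqrt d$. In any case $F(\alpha)\geq\tr M(\alpha)/d$, which has second moment $2/d$. Since the sequence was arbitrary, there is $c_1>0$ such that for large $d$
\begin{equation}\label{eq flat}
\E F(\alpha)\geq(2-\eps/2)\sqrt d\,|\alpha|\qquad\text{whenever }|\alpha|_\infty\leq c_1|\alpha|/\sqrt d .
\end{equation}

{\bf Step 2. Sparse vectors.} Suppose that $\alpha$ has at most $d/3$ non-zero entries, all of one sign, and let $W$ be the span of the corresponding $x_i$. If the sign is negative, let $\Sigma$ be the normalized projection onto $W^\perp$. If it is positive, use instead a subspace of dimension $\lfloor d/2\rfloor$ containing $W$. In both cases we obtain $\E F(\alpha)\geq|\alpha|_1$.

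An index set $J$ of size $\lceil d/c_1^2\rceil$ splits into boundedly many sets of this kind. By monotonicity there is $c_2>0$ with
\begin{equation}\label{eq sparse}
\E F(\alpha)\geq c_2\sum_{i\in J}|\alpha_i|\qquad\text{for all $\alpha$ and all such }J .
\end{equation}

{\bf Step 3. General vectors.} Let $J$ index the $\lceil d/c_1^2\rceil$ entries of $\alpha$ of largest modulus. Let $\alpha'$ be obtained by truncating $\alpha$ at the level $\min_{i\in J}|\alpha_i|$. Then \eqref{eq flat} applies to $\alpha'$, and $\alpha-\alpha'$ is supported in $J$. Therefore
\[
\alpha\cdot D\leq(2-\eps)\sqrt d\,|\alpha'|+c_0\sum_{i\in J}|\alpha_i|\leq\Big(\frac{2-\eps}{2-\eps/2}+\frac{c_0}{c_2}\Big)\E F(\alpha)\leq\E F(\alpha)
\]
if $c_0$ is small.

{\bf Step 4. Uniformity.} Define $\widehat F$ like $F$, with each $x_i$ replaced by its projection onto the ball of radius $2\sqrt d$. Then $\widehat F\equiv F$ with probability at least $1-ne^{-cd}$, and $|\E\widehat F-\E F|\leq C\sqrt n\,e^{-cd}$ on the unit sphere. For $|\alpha|=1$, the function $\widehat F(\alpha)$ is $4K/\sqrt d$-Lipschitz in $(x_1,\dots,x_n)$. It is also $4K\sqrt n$-Lipschitz in $\alpha$. Gaussian concentration and a union bound over a $1/n$-net of at most $(3n)^n$ points give $\sup_{|\alpha|=1}|\widehat F-\E\widehat F|\leq C\tau$ with high probability.
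\end{proof}

The next lemma loses a logarithm but allows arbitrary targets. It will remove small residuals.

\begin{lemma}\label{lemma crude}
With high probability, for every $v\in\R^n$ there is a Barron function $f$ with $f(x_i)=v_i$ for all $i$ and $\|f\|_\B\leq C\sqrt{\log n/d}\;|v|$.
\end{lemma}

\begin{proof}
By scaling and summing a geometric series, it is enough to treat $|v|=\sqrt d$ and to reach a residual of length at most $\sqrt d/2$ with norm at most $C\sqrt{\log n}$.

By \cite[Theorem 1]{RWY}, with high probability
\[
\Big|\sum_i\alpha_ix_i\Big|\geq\frac14\sqrt d\,|\alpha|-9\sqrt{\log n}\,|\alpha|_1\qquad\text{for all }\alpha\in\R^n .
\]
Thus $\alpha\cdot v\leq4|\sum_i\alpha_ix_i|+b|\alpha|_1$ with $b=36\sqrt{\log n}$. By convex separation there is $w$ with $|w|\leq4$ and $|w\cdot x_i-v_i|\leq b$ for all $i$. The function $f_0(x)=\sigma(w\cdot x-b)-\sigma(-w\cdot x-b)$ has norm at most $8+2b$. Its residual $v_i'=v_i-f_0(x_i)$ satisfies $|v_i'|\leq\min\{|v_i|,2b\}$.

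Apply Lemma \ref{lemma ellipsoid} with $\eps=1$ to $D_i=(1+\theta v_i')^2-1$, where $\theta=c_0/(6b)$. This is admissible since $|D_i|\leq3\theta|v_i'|$. The function
\[
\sqrt{x^T\Sigma x}=\sqrt{2\pi}\;\E\,\sigma(\Sigma^{1/2}g\cdot x)
\]
has Barron norm at most $\sqrt{2\pi}$. Hence $f_1(x)=(\sqrt{x^T\Sigma x}-1)/\theta$ has norm at most $C\sqrt{\log n}$, and it fits $v'$ up to a residual of length $C\tau/\theta$. By \eqref{eq tau}, $f_0+f_1$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm interpolation}]
We show that for all $L>0$ and small $\eps>0$, with high probability every $u$ with
\begin{equation}\label{eq normalized}
|u|\leq(\kappa-\eps)\sqrt d,\qquad|u|_\infty\leq L/R
\end{equation}
is interpolated with norm at most $1+o(1)$. The theorem follows on dividing a general $u\in[-L,L]^n$ by $|u|/((\kappa-\eps)\sqrt d)+\eps R$ and renaming the constants.

{\bf Step 1. A scalar chain.} For an integer $N$ and $0\leq l<N$ put $q_l=l/N$ and
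\[
s_l^2=\E\,\phi_{1-q_l}(\sqrt{q_l}\,g)^2=\frac1{2\pi\sqrt{1-q_l^2}},\qquad\varphi_l=\frac{\phi_{1-q_l}}{s_l}.
\]
Fix $N$ so large that $\kappa_N=\frac1N\sum_ls_l>\kappa-\eps/2$. For small $v\in\R$ and independent standard Gaussians $g_l$ consider
\[
Z_0=0,\qquad Z_{l+1}=Z_l+\sqrt{\frac{1+v\,\varphi_l(Z_l)}N}\;g_l,\qquad G(v)=\E\,\sigma(Z_N).
\]
The function $G$ is continuous. Let $H(s,z)=\E\,\sigma(z+\sqrt s\,g)$, so that $\partial_sH=\phi_s/2$. Telescoping $\E H(1-q_l,Z_l)$ gives
\[
G(v)-G(0)=\sum_{l<N}\E\Big[H\Big(1-q_l+\frac{v\,\varphi_l(Z_l)}N,Z_l\Big)-H(1-q_l,Z_l)\Big]=\frac{\kappa_N}2\,v+o(v),
\]
since $Z_l$ tends in law to $\sqrt{q_l}\,g$ as $v\to0$. For $u$ as in \eqref{eq normalized} and large $d$, the intermediate value theorem provides $v_1,\dots,v_n$ with
\[
\frac{G(v_i)-G(-v_i)}2=u_i,\qquad|v|\leq(2-2\delta)\sqrt d,\qquad|v|_\infty\leq\frac CR,
\]
where $\delta\in(0,1)$ depends only on $\eps$.

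{\bf Step 2. A random neuron.} Fix data for which Lemma \ref{lemma ellipsoid} holds with parameter $\delta$, Lemma \ref{lemma crude} holds, and the data matrix has operator norm at most $3\sqrt n$. Expectations now refer to auxiliary Gaussian vectors $g_l\in\R^d$ only. Set $w_0=0$ and
\[
D_{l,i}=v_i\,\varphi_l(w_l\cdot x_i),\qquad w_{l+1}=w_l+N^{-1/2}\Sigma_l^{1/2}g_l .
\]
If $|D_l|\leq(2-\delta)\sqrt d$, then $\Sigma_l$ is a measurably chosen matrix from Lemma \ref{lemma ellipsoid} for the target $D_l$. Otherwise we use the target $0$. As $\E|w_N|^2=1$, the function $f_v(x)=\E\,\sigma(w_N\cdot x)$ has Barron norm at most one.

{\bf Step 3. The second case is rare.} Fix $l$. For $j\leq l$ define
\[
\psi_j(z)=\E\,\varphi_l\big(z+\sqrt{(l-j)/N}\,g\big)^2,\qquad Y_j=\frac1d\sum_iv_i^2\,\psi_j(w_j\cdot x_i).
\]
Then $Y_0=|v|^2/d$ and $Y_l=|D_l|^2/d$. The functions $\psi_j$ are Lipschitz and $v_i^2/d\leq C/n$. Therefore
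\[
\big|\E[Y_{j+1}\,|\,w_0,\dots,w_j]-Y_j\big|\leq\frac Cn\sum_i|x_i^T\Sigma_jx_i-1|\leq\frac{C(\sqrt d+\tau)}{\sqrt n}\to0 .
\]
By the operator norm bound, $Y_{j+1}$ is a $C$-Lipschitz function of $w_{j+1}$. Since $\Sigma_j\preceq\frac KdI$, the Gaussian Poincar\'e inequality bounds its conditional variance by $C/d$. Chebyshev's inequality yields
\[
\P\big(|D_l|>(2-\delta)\sqrt d\big)\leq C/d .
\]

{\bf Step 4. The residual.} Let $U_{l,i}(z)=\E[\sigma(Z_N)\,|\,Z_l=z]$ for the scalar chain with parameter $v_i$. These functions are $C$-Lipschitz. Telescoping $\E\,U_{l,i}(w_l\cdot x_i)$ gives
\[
|f_v(x_i)-G(v_i)|\leq C\sum_{l<N}\E\big|x_i^T\Sigma_lx_i-1-D_{l,i}\big| .
\]
We always have $|D_l|\leq C\sqrt d$. By Minkowski's inequality and Step 3, the vector of these errors has length at most $C\tau+C/\sqrt d\leq C\tau$. The same holds for $-v$. So $(f_v-f_{-v})/2$ has norm at most one and fits $u$ up to a residual of length $C\tau$. By Lemma \ref{lemma crude} and \eqref{eq tau}, the residual is interpolated with norm $o(1)$.
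\end{proof}

For the converse we quote the ground state formula of \cite{CS,JT}. Let $\chi(s)=\sum_{q=2}^J\gamma_q^2s^q$, and let $X$ be the centered Gaussian process on the unit sphere of $\R^N$ with covariance $\chi(\omega\cdot\omega')$. Then
\begin{equation}\label{eq parisi}
\lim_{N\to\infty}\frac{\E\max_\omega X(\omega)}{\sqrt N}=\inf_\varphi\frac12\int_0^1\Big(\chi''\varphi+\frac1\varphi\Big)\d s ,
\end{equation}
where $\varphi$ ranges over the positive, continuous, non-increasing, concave functions on $[0,1]$.

\begin{proof}[Proof of Theorem \ref{thm correlation}]
Let $\delta>0$ be small.

{\bf Step 1. Removing the linear part.} Partition $\R^r$ into $N_0$ cells of positive probability. All cells have diameter at most $\delta$, except possibly one of probability at most $\delta^2$. Let $\Pi$ be the $L^2$-orthogonal projection onto the span of the functions $1_A(t)\,x_j'$, where $A$ is a cell. It acts componentwise on vector-valued functions. Let $Z'$ be the supremum of $(nd)^{-1/2}\sum_i\eta_i\cdot h(x_i)$ over the $L^2$-unit ball of the range of $\Pi$. Expansion in an orthonormal basis gives $\E Z'^2\leq B^2N_0$.

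If $\nu(w,b)\leq1$, we can write $w=(u,\rho\,\omega)$ with $|u|,|b|\leq1$, $0\leq\rho\leq1$ and a unit vector $\omega\in\R^{d-r}$. Applying $I-\Pi$ to this neuron gives
\[
f_\theta(x)=\sigma(u\cdot t+b+\rho\,\omega\cdot x')-\psi(t)\,\omega\cdot x',\qquad\theta=(u,b,\rho,\omega).
\]
Here $\psi$ is the cellwise average of
\[
\psi_0(t)=\E\big[g\,\sigma(u\cdot t+b+\rho g)\big]=\rho\,\P(u\cdot t+b+\rho g>0),
\]
where only $g$ is averaged. The function $\psi_0$ is $1$-Lipschitz with values in $[0,1]$, so $\|\psi_0-\psi\|_2^2\leq2\delta^2$. The inequality of the theorem holds with
\[
Z=\frac1{\sqrt d}\sup_{|a|=1,\,\theta}Y(a,\theta),\qquad Y(a,\theta)=\frac1{\sqrt n}\sum_i(a\cdot\eta_i)\,f_\theta(x_i).
\]
The Efron--Stein bound for suprema of centered sums \cite[Theorem 11.1]{BLM} gives
\[
\operatorname{Var}(\sqrt d\,Z)\leq2B^2\,\E\sup_\theta\frac1n\sum_if_\theta(x_i)^2\leq C,
\]
because $|f_\theta(x)|\leq1+|t|+2|\omega\cdot x'|$ and $n\geq d$. It remains to prove that $\limsup\E Z\leq\kappa+(2+2B)\delta$.

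{\bf Step 2. Passing to a Gaussian process.} The process $Y$ has sub-Gaussian increments with respect to the Euclidean distance of the parameters, with a constant independent of $d$. Take a product of a $\delta'$-net for $(a,u,b,\rho)$, which does not depend on $d$, and a $\delta'$-net for $\omega$. By Dudley's inequality, restricting to this net $\mathcal N$ changes $\E Z$ by at most $C\delta'\sqrt{\log(1/\delta')}$. We fix $\delta'$ so that this is at most $\delta$. Then $\log|\mathcal N|\leq C_1d$.

With $\lambda=C_1\sqrt d/\delta$, the function $S(y)=\lambda^{-1}\log\sum_{j\in\mathcal N}e^{\lambda y_j}$ lies between $\max y$ and $\max y+\delta\sqrt d$. Replace the $n$ summands of $Y$ one at a time by Gaussian vectors of the same covariance. Write the summand being exchanged as $W/\sqrt n$, and let $\langle\cdot\rangle$ be the softmax average over $\mathcal N$ determined by the other summands. For large $d$ we have $\lambda\leq\sqrt n$. By Jensen's inequality, the third derivative of $S$ along the segment from $0$ to $W/\sqrt n$ is then at most
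\[
8\lambda^2n^{-3/2}\,\big\langle|W_j|^3e^{|W_j|}\big\rangle\big\langle e^{|W_j|}\big\rangle
\]
in modulus. The weights are independent of $W$, whose coordinates are uniformly sub-Gaussian. So $\E S$ changes by at most $C\lambda^2/\sqrt n=o(\sqrt d)$ in total.

We may therefore replace $Y$ by a Gaussian process, at a total cost of $2\delta+o(1)$ in $\E Z$. Its variances are bounded. By Gaussian concentration, the maximum over the finitely many values of $(a,u,b,\rho)$ adds only $O(1)$ to the expected supremum. We fix one such value.

{\bf Step 3. The spin glass.} As a function of $\omega$, the Gaussian process has covariance $\chi(\omega\cdot\omega')$ with
\[
\chi(s)=\E\big[a^T\Lambda(t)a\;F(t,g)\,F(t,g_s)\big],\qquad F(t,z)=\sigma(u\cdot t+b+\rho z)-\psi(t)z ,
\]
where $g,g_s$ are standard Gaussians with correlation $s$. If $\rho=0$ the process is constant in $\omega$, so let $\rho>0$. The Hermite expansion gives $\chi(s)=\sum_{q\geq0}\gamma_q^2s^q$ with $\sum_qq\gamma_q^2<\infty$ and $\gamma_1^2\leq2B^2\delta^2$. Since $\partial_z^2F$ is a point mass of weight $\rho$, Gaussian integration by parts yields for $0\leq s<1$
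\[
\chi''(s)=\frac{\rho^2}{2\pi\sqrt{1-s^2}}\;\E\Big[a^T\Lambda(t)a\;\exp\Big(-\frac{(u\cdot t+b)^2}{\rho^2(1+s)}\Big)\Big]\leq\frac1{2\pi\sqrt{1-s^2}} .
\]
Split the process into independent parts according to the degree $q$. Degree zero contributes nothing to the expected maximum, and degree one contributes at most $\sqrt2B\delta\sqrt d$. Since $1-s^q\leq q(1-s)$ on $[-1,1]$, the Sudakov--Fernique inequality bounds the contribution of the degrees $q>J$ by $(d\sum_{q>J}q\gamma_q^2)^{1/2}$.

For the degrees $2\leq q\leq J$ we use \eqref{eq parisi} with
\[
\varphi(s)=\sqrt{2\pi}\,(1-s^2)^{1/4}+\delta'',
\]
which is concave and non-increasing. As $\delta''\to0$, the bound on $\chi''$ shows that the right-hand side of \eqref{eq parisi} is at most $\kappa$. Letting $J\to\infty$ after $d\to\infty$ completes the proof.
\end{proof}

We also need the usual Rademacher bound. For independent signs $\epsilon_i$ and $0<\delta\leq1$, the contraction inequality gives
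\begin{equation}\label{eq rademacher}
\E\sup_{|w|\leq\delta,\,|b|\leq1}\Big|\frac1n\sum_i\epsilon_i\,\sigma(w\cdot x_i+b)\Big|\leq\frac{2(\delta+d^{-1/2})}R .
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor two sides}]
(1) Let $\delta>0$. Finite networks with the bounded activation $\sigma(z+1)-\sigma(z)$ are dense in $L^2$ of the Gaussian measure on $\R^r$ \cite{Hornik}. So there is a fixed bounded classifier $h_0(t)$ of finite Barron norm within $L^2$-distance $\delta$ of $\E[\bar\xi\,|\,t]$.

Let $a_l$ be an orthonormal eigenbasis of $\Gamma$ in $V$ with eigenvalues $\mu_l$. Apply Theorem \ref{thm interpolation} to each coordinate of $\bar\xi_i+v_i-h_0(x_i)$ in this basis, and add $h_0$. With high probability, the resulting interpolant satisfies
\[
\frac\kappa R\|h\|_\B\leq\sum_lm_l+C\delta,\qquad m_l^2=\frac1n\sum_i\big(a_l\cdot(\xi_i-p(t_i)+v_i)\big)^2,
\]
where $C$ depends only on $k$. Now use $m_l\leq\frac12(\mu_l^{1/2}+\mu_l^{-1/2}m_l^2)$ and expand the square. The claim follows since $\frac1n\sum_i\beta_i\cdot(\xi_i-p(t_i))\to\tr\Gamma^{1/2}$.

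(2) Let $f=h/R$ and $c\neq c'$. As $(h_{c'}-h_c)_+\leq\ell(h,e_c)$, the empirical mean of $1_{\xi=e_c}(f_{c'}-f_c)_+$ is at most $(\log k)/R$. Symmetrization, contraction and \eqref{eq rademacher} show that $\E_x[p_c\,(f_{c'}-f_c)_+]\to0$ in probability, uniformly over the admissible $h$. The variable $p_c$ is positive with a law independent of $d$, and $f$ is bounded in $L^4$. Hence $\|f_{c'}-f_c\|_2\to0$ uniformly. Since $f$ takes values in $V$, this gives $\|h\|_2=o(R)$. The second inequality is now Theorem \ref{thm correlation} with $\eta=\beta$.
\end{proof}

\subsection{Proofs from Section \ref{section train}}

From here on, $o(1)$ may denote a random quantity which tends to zero in probability.

\begin{proof}[Proof of Theorem \ref{thm collapse}]
{\bf Step 1. The norm.} Corollary \ref{cor two sides}(1) with $v_i=0$ gives $\kappa Q_n/R\leq\tr\Gamma^{1/2}+o(1)$. For $e_c\neq\xi_i$ put $\alpha_{ic}=-\beta_i\cdot e_c>0$. Since $\beta_i\in V$, we have $\beta_i=\sum_c\alpha_{ic}(\xi_i-e_c)$. Every $h$ which is feasible in \eqref{eq max margin} therefore satisfies
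\begin{equation}\label{eq dual}
\frac1n\sum_i\beta_i\cdot h(x_i)\geq\frac1n\sum_{i,c}\alpha_{ic}=\frac1n\sum_i\beta_i\cdot\bar\xi_i=\tr\Gamma^{1/2}+o(1)
\end{equation}
by \eqref{eq beta}. A feasible classifier has risk at most $\log k$. Applying Corollary \ref{cor two sides}(2) to a minimizer gives $\kappa Q_n/R\geq\tr\Gamma^{1/2}-o(1)$.

{\bf Step 2. The constraints.} Let $S$ be the set of pairs $(i,c)$ whose constraint is strict for some minimizer. An average of finitely many minimizers is a minimizer for which all constraints in $S$ are strict. By convexity, deleting these constraints does not change the value $Q_n$.

For $\theta\in(0,1)$ put $v_i=\theta\sum_{c:(i,c)\in S}z_c$. If $(i,c')\notin S$, then $v_i\cdot(\xi_i-e_{c'})=0$. So the outputs $\bar\xi_i+v_i$ satisfy all remaining constraints. Step 1 and Corollary \ref{cor two sides}(1) give
\[
\tr\Gamma^{1/2}-o(1)\leq\frac\kappa RQ_n\leq\tr\Gamma^{1/2}-\frac\theta n\sum_{(i,c)\in S}\alpha_{ic}+C\theta^2+o(1),
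\]
with $C$ independent of $\theta$. As $\theta$ is arbitrary, $\frac1n\sum_S\alpha_{ic}\to0$. For every $\delta>0$,
\[
\frac{|S|}n\leq\frac1{\delta n}\sum_{(i,c)\in S}\alpha_{ic}+\frac1n\#\{(i,c):\alpha_{ic}\leq\delta\}.
\]
By the law of large numbers and \eqref{eq sign}, the last term has a limit which vanishes as $\delta\to0$. Hence $|S|/n\to0$. If $i$ occurs in no pair of $S$, then the $k-1$ equations $h(x_i)\cdot(\xi_i-e_c)=1$ force $h(x_i)=\bar\xi_i$ for every minimizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm risk}]
Here $\Gamma=I/k$ on $V$ and $\beta=\sqrt k\,\bar\xi$. Put $\lambda=\varrho\sqrt{k/(k-1)}$. The claimed outputs are $\lambda\bar\xi_i$, and the norm constraint reads $\frac\kappa R\|h\|_\B\leq\lambda\tr\Gamma^{1/2}$.

By Corollary \ref{cor two sides}(1), for each $\lambda'\in(0,\lambda)$ the outputs $\lambda'\bar\xi_i$ are attainable with high probability. Thus $\Risk(h)\leq\ell(\lambda z_1,e_1)+o(1)$. Also $\Risk(h)\leq\Risk(0)=\log k$, so Corollary \ref{cor two sides}(2) yields
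\[
\frac1n\sum_i\bar\xi_i\cdot\big(h(x_i)-\lambda\bar\xi_i\big)\leq o(1).
\]
The gradient of $\ell(\cdot,\xi)$ at $\lambda\bar\xi$ is $-c_\lambda\bar\xi$ for some $c_\lambda>0$. This function is convex with positive definite Hessian on $V$, whence
\[
\ell(z,\xi)\geq\ell(\lambda\bar\xi,\xi)-c_\lambda\,\bar\xi\cdot(z-\lambda\bar\xi)+c\min\big\{|z-\lambda\bar\xi|,|z-\lambda\bar\xi|^2\big\}\qquad\text{for }z\in V .
\]
The average of the last term over the sample therefore tends to zero, which proves the claim.
\end{proof}

\subsection{Proofs from Section \ref{section test}}

We use the second order Poincar\'e inequality \cite{Ch2,NP} in the following form. If $F$ is a centered $C^2$-function of a standard Gaussian vector with variance $s^2$, and $\varphi\in C^2(\R)$, then
\begin{equation}\label{eq clt}
|\E\varphi(F)-\E\varphi(sg)|\leq C\,\|\varphi''\|_\infty\,\sup|\nabla F|\,\sup\|D^2F\|_{\mathrm{op}}
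\end{equation}
with an absolute constant $C$.

\begin{proof}[Proof of Lemma \ref{lemma entropy}]
{\bf Step 1. Relevant directions.} Up to an additive constant, $f(x)=\int\sigma(w\cdot x+b)\,\d\mu$ for a signed measure $\mu$ on $S^{d-1}\times\R$ of total variation at most $CR$. The matrix $\int ww^T\,\d|\mu|$ has trace at most $CR$. Let $W$ be the span of its top $J=\lceil CR^{1.9}\rceil$ eigenvectors. Note that $J<d$ since $R^2=o(d)$. On $W^\perp$ the matrix is bounded by $\lambda=R^{-0.9}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq cs}
\Big|\int\psi(w,b)\,P_{W^\perp}w\;\d\mu\Big|^2\leq\lambda\int\psi^2\,\d|\mu|\qquad\text{for all bounded }\psi .
\end{equation}

Let $\zeta=R^{-0.2}$. Choose a smooth $\tilde\sigma$ which equals $\sigma$ outside $[-\zeta,\zeta]$ and satisfies $0\leq\tilde\sigma'\leq1$ and $|\tilde\sigma''|\leq C/\zeta$. Define $\tilde f$ like $f$, with $\tilde\sigma$ in place of $\sigma$. For the derivatives along $W^\perp$ we obtain
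\[
|\nabla_\perp\tilde f|^2\leq CR\lambda=CR^{0.1},\qquad\|D^2_\perp\tilde f\|_{\mathrm{op}}\leq\frac{C\lambda}\zeta=CR^{-0.7},\qquad\E|\nabla_\perp(f-\tilde f)|^2\leq CR\lambda\zeta=CR^{-0.1}.
\]
The last estimate uses \eqref{eq cs} and $\P(|w\cdot x+b|\leq\zeta)\leq\zeta$.

{\bf Step 2. The remainder is small.} Let $m_0=\E[f\,|\,P_Wx]$ and $F=\tilde f-\E[\tilde f\,|\,P_Wx]$, and let $s^2$ be the conditional variance of $F$ given $P_Wx$. The Gaussian Poincar\'e inequality gives $\|f-m_0-F\|_2\to0$, uniformly in $f$.

Take a smooth $\varphi:\R\to[0,1]$ which vanishes on $[-1,1]$ and equals one outside $[-2,2]$. Applying \eqref{eq clt} conditionally on $P_Wx$ gives
\[
\E\varphi(m_0+sg)\leq\E\varphi(f)+o(1)\leq\delta+o(1).
\]
On the event $s>\eps/8$, the conditional probability of $|m_0+sg|>2$ is at least $\P(|g|>16/\eps)$. If $\delta$ is small and $d$ is large, it follows that $\P(s>\eps/8)\leq\eps/8$. Hence $\E|Tf-Tm_0|\leq\eps/2$.

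{\bf Step 3. Counting.} Write $m_0(x)=\bar m(U^Tx)$, where $U\in\R^{d\times J}$ has orthonormal columns. The function $\bar m$ is $CR$-Lipschitz. Replacing $U$ by an element of a Frobenius $c\eps/R$-net of such matrices changes $m_0$ by at most $\eps/4$ in $L^2$. The logarithm of the size of this net is $O(dJ\log R)$.

Using a representation of $f$ with $\nu(w,b)=1$, we see that $\bar m$ is a signed mixture, of total mass at most $CR$, of the functions
\[
\R^J\ni z\mapsto\E\,\sigma(v\cdot z+b+\rho g),\qquad|v|,|b|,|\rho|\leq1 .
\]
These are bounded in Gaussian $L^2$ and depend on $(v,b,\rho)$ in a Lipschitz manner. By Maurey's sampling argument, $\bar m$ is within $L^2$-distance $\eps/4$ of $CR$ times a signed average of $O(R^2)$ such functions with parameters in a $c\eps/R$-net. The logarithm of the number of these averages is $O(R^2J\log R)$. Altogether,
\[
\log|\F_n|=O\big((d+R^2)\,R^{1.9}\log R\big)=o(dR^2)=o(n).\qedhere
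\]
\end{proof}

We need a version of the contraction inequality for multipliers which are not symmetric.

\begin{lemma}\label{lemma contraction}
Let $\eta_1,\dots,\eta_N$ be independent, centered and finitely valued, and let $A\subset\R^N$ be bounded. Then
\[
\E\sup_{u\in A}\sum_i\eta_i\,T(u_i)\leq\E\sup_{u\in A}\sum_i\eta_iu_i .
\]
\end{lemma}

\begin{proof}
We may take $A$ finite and ordered, and remove $T$ from one coordinate at a time. Condition on all multipliers but the first, and denote the sum of the other terms by $S(u)$. Let $u(\eta)$ be the first maximizer of $S(u)+\eta\,T(u_1)$.

Comparing the optimality conditions shows that $T(u_1(\eta))$ is non-decreasing in $\eta$. If it agrees at two values of $\eta$, then the two maximizers have the same value of $S$, and so they coincide by our choice. Hence $u_1(\eta)$ is non-decreasing, and so is $u_1(\eta)-T(u_1(\eta))$. As $\eta_1$ is centered,
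\[
\E\big[\eta_1\big(u_1(\eta_1)-T(u_1(\eta_1))\big)\big]\geq0 .
\]
It follows that $\E\max_u[S(u)+\eta_1T(u_1)]\leq\E\max_u[S(u)+\eta_1u_1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm test}]
Let $v=\E(y-f_*)^2>0$. We have $\Gamma=v/2$ on $V$ and $\|fz_1\|_\B=\|f\|_\B/\sqrt2$. By Theorem \ref{thm collapse} and Corollary \ref{cor two sides}(2), there are deterministic numbers $\eps_n\to0$ such that with high probability $f_n$ belongs to
\[
\mathcal C=\big\{f:\|f\|_\B\leq(1+\eps_n)R\sqrt v/\kappa,\ \|f\|_2\leq\eps_nR\big\}.
\]

{\bf Step 1. The test outputs are bounded.} Add a sample $(x_{n+1},y_{n+1})$. If $y_{n+1}f_n(x_{n+1})>1$, then $f_n$ is also a maximum margin classifier for the enlarged sample, and $n+1\notin I_{n+1}$. By exchangeability and Theorem \ref{thm collapse}, this has probability at most $1-\E|I_{n+1}|/(n+1)\to0$. Since $p_1$ and $p_2$ are positive with laws independent of $d$,
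\begin{equation}\label{eq bounded}
\P_x(|f_n|>1)\to0\qquad\text{in probability.}
\end{equation}

Fix $\eps>0$ and take $\F_n$ from Lemma \ref{lemma entropy}. Let $\mathcal T_n$ consist of the functions $s=\sign(f_*-Tm)$ with $m\in\F_n$, where $\sign0=1$. With high probability, some $s\in\mathcal T_n$ satisfies
\begin{equation}\label{eq witness}
\E_x|f_*-Tf_n|\leq\E_x\big[s\,(f_*-Tf_n)\big]+2\eps .
\end{equation}

{\bf Step 2. A fixed test function.} For $\theta\in(0,1)$ and $s\in\mathcal T_n$ define
\[
X_s=\sup_{f\in\mathcal C}\Big\{\frac1n\sum_{i=1}^n\big(y_i-f_*(x_i)+\theta s(x_i)\big)\,Tf(x_i)-\theta\,\E_x[s\,Tf]\Big\}.
\]
Take $2n$ independent samples and independent uniform signs $\epsilon_i$, and set
\[
\eta_i=1_{\epsilon_i=1}\big(y_i-f_*(x_i)\big)+\theta\,\epsilon_i\,s(x_i).
\]
We apply Jensen's inequality to the samples with $\epsilon_i=-1$. The number of signs of either kind differs from $n$ by $O(\sqrt n)$ in expectation, and all summands are bounded. Thus
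\[
n\,\E X_s\leq\E\sup_{f\in\mathcal C}\sum_{i=1}^{2n}\eta_i\,Tf(x_i)+C\sqrt n\leq\E\sup_{f\in\mathcal C}\sum_{i=1}^{2n}\eta_i\,f(x_i)+C\sqrt n .
\]
The second inequality is Lemma \ref{lemma contraction}, conditionally on the inputs.

We have $\E[\eta\,|\,x]=0$ and $\E[\eta^2\,|\,x]=\frac12(1-f_*^2)+\theta^2$. The latter is a function of $t$ with mean $v/2+\theta^2$, and it does not depend on $s$. Theorem \ref{thm correlation} therefore applies to $\eta/\sqrt{v/2+\theta^2}$ with $2n$ samples, along any sequence of choices of $s$. We obtain
\[
\limsup_{d\to\infty}\ \max_{s\in\mathcal T_n}\E X_s\leq\sqrt{v\,(v+2\theta^2)}\leq v+\theta^2 .
\]

{\bf Step 3. All test functions.} Changing one sample changes $X_s$ by at most $C/n$, and $\log|\mathcal T_n|=o(n)$. The bounded differences inequality and a union bound show that, uniformly over $s\in\mathcal T_n$,
\[
X_s\leq v+\theta^2+o(1),\qquad\frac1n\sum_is(x_i)\,y_i=\E_x[s\,f_*]+o(1).
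\]
We insert $f=f_n$ in the definition of $X_s$. The margin constraints give $Tf_n(x_i)=y_i$ for all $i$, and $\frac1n\sum_i(y_i-f_*(x_i))\,y_i\to v$. Hence
\[
\theta\,\E_x\big[s\,(f_*-Tf_n)\big]\leq\theta^2+o(1)\qquad\text{uniformly over }s\in\mathcal T_n .
\]
With \eqref{eq witness} this gives $\E_x|f_*-Tf_n|\leq\theta+2\eps+o(1)$. Since $\theta$ and $\eps$ are arbitrary, $\E_x|f_*-Tf_n|\to0$. Together with \eqref{eq bounded}, this is the first claim. The second follows because the excess classification error is at most $\E_x|f_*-Tf_n|$.
\end{proof}

\subsection{Proofs from Section \ref{section caveats}}

\begin{proof}[Proof of Proposition \ref{prop necessary}]
Put $v_i=-\theta z_c$ if $\xi_i\neq e_c$ and $\beta_i\cdot e_c>0$, and $v_i=0$ otherwise. The outputs $\bar\xi_i+v_i$ are feasible in \eqref{eq max margin}. For small $\theta>0$, Corollary \ref{cor two sides}(1) gives $\kappa Q_n/R\leq\tr\Gamma^{1/2}-\delta'+o(1)$ with some $\delta'>0$. By Corollary \ref{cor two sides}(2) and \eqref{eq beta}, every minimizer satisfies
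\[
\frac1n\sum_i\beta_i\cdot\big(\bar\xi_i-h(x_i)\big)\geq\delta'-o(1).
\]
The claim follows since $\beta$ is bounded.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop penultimate}]
Consider the normalized neurons $\sigma_j=f_j/|a_j|$, whose parameters satisfy $\nu=1$. Put $m_j=|a_j|^2/Q_n$ and $B_j=\frac1n\sum_i(\xi_i-p)\,\sigma_j(x_i)$. Symmetrization and \eqref{eq rademacher} give $\max_j|B_j|=O(1/R)$ in probability. The class frequencies are $p_c+O(n^{-1/2})$, so all class means of all $\sigma_j$ are within $O(1/R)$ of the corresponding overall means. Hence $\max_c|M_c-M|^2=O(Q_n/R^2)$ in probability.

Conversely, \eqref{eq dual} and $Q_n=O(R)$ imply $\sum_jm_j|B_j|\geq c/R$ with high probability. Let $\eps>0$. By \eqref{eq rademacher} and Markov's inequality there is $\delta>0$ such that, with probability at least $1-\eps$ for large $d$, we have $\max_j|B_j|\leq C_\eps/R$, and $|B_j|\leq c/(2R)$ for all normalized neurons with $|w|\leq\delta$. The neurons with $|w|>\delta$ then have total weight $\sum m_j\geq c/(2C_\eps)$.

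For $\delta\leq|w|\leq1$ and $|b|\leq1$, the mean absolute deviation of $\sigma(w\cdot x+b)$ from any constant is at least some $c_\delta>0$. By \eqref{eq rademacher} and contraction, with high probability the empirical deviation from the empirical mean is at least $c_\delta/2$ for all such neurons. Therefore $\frac1n\sum_i|f(x_i)-M|^2\geq c_\eps Q_n$ with probability at least $1-\eps-o(1)$.
\end{proof}

\end{document}
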